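\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\XF}{\bar{\mathbb{X}}_F}
\newcommand{\T}{\mathcal{T}}

\title{A short proof of recursive feasibility and small-noise convergence\\
for output-feedback stochastic MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Farina, Giulioni, Magni and
Scattolini on output-feedback Model Predictive Control (MPC) of linear systems
with possibly unbounded noise. Under their terminal conditions, an initially
feasible problem stays feasible and, for small noise, the nominal state and the
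predicted covariance converge to a neighborhood of the origin. The proof consists
of one lemma and one induction. It yields the same neighborhood, under a weaker
noise condition that does not involve the horizon, and with an explicit geometric
rate. As in the original argument, the chance constraints are obtained for the
distribution predicted by the controller. A scalar example shows that they can
fail for the closed-loop distribution, with both the Cantelli and the Gaussian
tightening.
\end{abstract}

\section{Introduction}
When the noise is unbounded, an MPC problem initialized at the current state
estimate may become infeasible at any time. One remedy, introduced in \cite{CDC13}
for state feedback and extended in \cite{FGMS} to output feedback, lets the
optimizer choose between the current estimate and the previous prediction.
Theorem~1 of \cite{FGMS} states that the resulting scheme is recursively feasible,
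meets its chance constraints and, for small noise, drives the nominal state and the
covariance to an explicit neighborhood of the origin. Later papers, such as
\cite{HZ,ML,KZ}, modify the algorithm and bound its average expected cost. We know
of no other route to the pathwise bound of \cite{FGMS} than the original one.

That proof has two stages. The first derives three inequalities for the optimal
cost. It treats mean and covariance separately, expands the cost of an auxiliary
control law in matrix powers, and uses Frobenius norm estimates. The second follows
the regional input-to-state stability analysis of \cite{MRS}. It constructs a
family of invariant sublevel sets, divides the feasible set into three regions,
proves that each sublevel set is reached in finite time, and passes to the limit
along the family.

In this paper the first stage is reduced to one observation: a feasible plan of any
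length, zero included, can be prolonged by one step at a cost of at most a noise
constant $\omega$. The second stage is replaced by an induction with two one-line
cases. No invariant sublevel set has to be placed inside the terminal region, and
this is why the noise condition becomes weaker. The tools are familiar. Prolonging
a plan by the terminal law is the classical argument surveyed in \cite{Mayne}, and
merging mean and covariance into a second-moment matrix is standard in linear
quadratic control. Distinguishing small from large stage costs is a device used for
noise-free MPC in \cite{BGW} and \cite[proof of Theorem~5]{KA}. The three
inequalities for the optimal cost are those of \cite{FGMS}; we derive them and
combine them differently.

The assertion about chance constraints needs care. The proof in \cite{FGMS}
verifies tightened inequalities, which bound the violation probabilities for the
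distribution \emph{predicted} by the controller. We prove the assertion in this
same sense. Simulations in \cite{HZ,KZ} indicate that schemes of this kind need not
satisfy the constraints in closed loop, and we confirm this for the algorithm of
\cite{FGMS} by an exact example. Thus the closed-loop reading of the original
statement is false.

Section~\ref{sec:problem} describes the system and the constraints.
Section~\ref{sec:mpc} recalls the algorithm and states the theorem.
Section~\ref{sec:impl} deals with suboptimal implementations,
Section~\ref{sec:example} contains the example, and Section~\ref{sec:concl}
concludes. The complete proof of the theorem is in Appendix~\ref{app:proof} and
does not depend on Sections~\ref{sec:impl} and~\ref{sec:example}.

\medskip\noindent\textbf{Notation.} For symmetric matrices, $X\preceq Y$ means that
$Y-X$ is positive semidefinite; in that case $\tr(XM)\le\tr(YM)$ for all
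$M\succeq0$. We write $\|x\|_Q^2=x^TQx$, and $\mathcal N$ for the standard normal
distribution function. References to formulas of \cite{FGMS} follow the arXiv
version.

\section{Problem statement}\label{sec:problem}
\subsection{System and probabilistic constraints}
The plant is
\[
x_{t+1}=Ax_t+Bu_t+Fw_t,\qquad y_t=Cx_t+v_t,
\]
where $w_t$ and $v_t$ are independent zero-mean white noises with covariances $W$
and $V$. Put $\Omega=\diag(W,V)$ and $z_t=[x_t^T\ u_t^T]^T$. Finitely many
constraints $h_j^Tz_t\le z_j^{\max}$ are given, and the $j$th may be violated with
probability $p_j\in(0,1)$. This notation covers both the state and the input
constraints of \cite{FGMS}. The observability and reachability assumptions made
there are not needed in our proof.

\subsection{Regulator structure}
The regulator consists of an observer, a feedback law and a nominal model:
\[
\hat x_{t+1}=A\hat x_t+Bu_t+L_t(y_t-C\hat x_t),\qquad
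u_t=\bar u_t-K_t(\hat x_t-\bar x_t),\qquad
\bar x_{t+1}=A\bar x_t+B\bar u_t .
\]
Let $\sigma_t=[(x_t-\hat x_t)^T\ (\hat x_t-\bar x_t)^T]^T$ and
\[
\Phi_{K,L}=\begin{bmatrix}A-LC&0\\LC&A-BK\end{bmatrix},\qquad
\Psi_L=\begin{bmatrix}F&-L\\0&L\end{bmatrix},\qquad
G_K=\begin{bmatrix}I&I\\0&-K\end{bmatrix}.
\]
Then
\begin{equation}\label{eq:z}
\sigma_{t+1}=\Phi_{K_t,L_t}\sigma_t+\Psi_{L_t}\begin{bmatrix}w_t\\v_t\end{bmatrix},
\qquad
z_t=\begin{bmatrix}\bar x_t\\ \bar u_t\end{bmatrix}+G_{K_t}\sigma_t .
\end{equation}
The controller models $\sigma_t$ as a zero-mean vector with covariance $\Sigma_t$.
We call $\xi=(\bar x,\Sigma)$, with $\Sigma\succeq0$, a \emph{point}, and
$\mu=(\bar u,K,L)$ a \emph{move}. The move $\mu$ takes $\xi$ to
\[
g(\xi,\mu)=\bigl(A\bar x+B\bar u,\
\Phi_{K,L}\Sigma\Phi_{K,L}^T+\Psi_L\Omega\Psi_L^T\bigr).
\]

\subsection{Deterministic form of the constraints}
The move $\mu$ is \emph{admissible} at $\xi$ if
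\begin{equation}\label{eq:tight}
h_j^T\begin{bmatrix}\bar x\\ \bar u\end{bmatrix}
+f_j\sqrt{h_j^TG_K\Sigma G_K^Th_j}\ \le\ z_j^{\max}\qquad\text{for all }j .
\end{equation}
These are the inequalities (15) of \cite{FGMS}. Here $f_j=\sqrt{(1-p_j)/p_j}$
(Cantelli tightening) or, for Gaussian errors and $p_j\le1/2$,
$f_j=\mathcal N^{-1}(1-p_j)$ (Gaussian tightening). In both cases $f_j\ge0$. This
sign condition is implicit in \cite{FGMS}, whose feasibility proof also uses it.

\section{The MPC algorithm and its properties}\label{sec:mpc}
\subsection{Cost function}
Fix weights $Q,Q_L,S,S_L\succ0$ and $R\succeq0$, and gains $\bar K,\bar L$ for
which $\Phi=\Phi_{\bar K,\bar L}$ is Schur stable. Put $\Psi=\Psi_{\bar L}$,
$Q_T=\diag(Q_L,Q+\bar K^TR\bar K)$ and $S_T=\diag(S_L,S)$. It is assumed that
\begin{equation}\label{eq:lyap}
Q_T+\Phi^TS_T\Phi-S_T\preceq0 .
\end{equation}
The stage and terminal costs, from (16)--(18) of \cite{FGMS},
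are\footnote{Formula (20) of \cite{FGMS} has $\bar K$ in place of $K$ in the stage
cost. The proof of Theorem~\ref{thm:main} applies word for word to that variant.}
\[
\ell(\xi,\mu)=\|\bar x\|_Q^2+\|\bar u\|_R^2
+\tr\bigl(\diag(Q_L,Q+K^TRK)\,\Sigma\bigr),\qquad
P(\xi)=\|\bar x\|_S^2+\tr(S_T\Sigma).
\]

\subsection{Terminal constraints}
Given $\bar\Omega\succeq\Omega$, let $\bar\Sigma$ solve
\begin{equation}\label{eq:Sbar}
\bar\Sigma=\Phi\bar\Sigma\Phi^T+\Psi\bar\Omega\Psi^T .
\end{equation}
The \emph{terminal move} is $\kappa(\bar x)=(-\bar K\bar x,\bar K,\bar L)$. The set
$\XF$ is chosen so that, for every $\bar x\in\XF$,
\begin{equation}\label{eq:term}
(A-B\bar K)\bar x\in\XF\qquad\text{and}\qquad
\kappa(\bar x)\text{ is admissible at }(\bar x,\bar\Sigma).
\end{equation}
The terminal region is
$\T=\{(\bar x,\Sigma):\bar x\in\XF,\ 0\preceq\Sigma\preceq\bar\Sigma\}$.

\subsection{The S-MPC problem and the main theorem}
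A \emph{plan} of length $k\ge0$ from $\xi^0$ is a sequence
$\xi^0,\mu^0,\xi^1,\dots,\mu^{k-1},\xi^k$ in which $\mu^i$ is admissible at
$\xi^i$, $\xi^{i+1}=g(\xi^i,\mu^i)$, and $\xi^k\in\T$. Its cost is
$\sum_{i<k}\ell(\xi^i,\mu^i)+P(\xi^k)$. Fix a horizon $N\ge1$.

\medskip\noindent\textbf{S-MPC problem} \cite{FGMS}\textbf{.} At time $t$, minimize
the cost over the plans of length $N$ from either of the points
\[
\bigl(\hat x_t,\diag(\Sigma_{11,t|t-1},0)\bigr)\quad\text{(reset)},\qquad
\xi_{t|t-1}=(\bar x_{t|t-1},\Sigma_{t|t-1})\quad\text{(prediction)}.
\]
Here $\xi_{t|t-1}$ is the second point of the plan selected at time $t-1$, and
$\Sigma_{11}$ is the upper left block of $\Sigma$. At $t=0$ only the reset is
available, with a given covariance of $x_0-\hat x_0$.\hfill$\square$

\medskip
The selected plan has cost $J_t$ and starts at
$\xi_{t|t}=(\bar x_{t|t},\Sigma_{t|t})$. The regulator uses
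$\bar x_t=\bar x_{t|t}$ and the first move $\mu_{t|t}$ of this plan. As in
\cite{FGMS}, the minimum is taken to be attained whenever the problem is feasible;
Corollary~\ref{cor:sub} dispenses with this.

The \emph{predicted distribution} $\Prob_t$ is any law of $z_t$ obtained from
\eqref{eq:z} by holding $\xi_{t|t}$ and $\mu_{t|t}$ fixed and giving $\sigma_t$
zero mean and covariance $\Sigma_{t|t}$. If the Gaussian tightening is used,
$\sigma_t$ is taken to be Gaussian. This is the model under which
\eqref{eq:tight} is derived in \cite[Sections 2.2 and 2.3]{FGMS}.

Let $\bar\sigma$ be the supremum of the radii of the balls centered at the origin
and contained in $\XF$, and put
\[
\omega=\tr(S_T\Psi\Omega\Psi^T),\qquad
r=\min\{\bar\sigma^2,\lambda_{\min}(\bar\Sigma)\}.
\]
Let $\alpha,\beta>0$ be any constants such that
\begin{equation}\label{eq:ab}
\alpha I\preceq\diag(Q_L,Q),\qquad S_T\preceq\beta I .
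\end{equation}
Note that $\alpha\le\beta$, since \eqref{eq:lyap} gives $S_T\succeq Q_T$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:lyap}--\eqref{eq:ab}, and let the S-MPC problem be feasible at
$t=0$. Then the following hold for every noise realization and every $t\ge0$.
\begin{enumerate}
\item[(i)] The problem is feasible at time $t$, and $(\xi_{t|t},\mu_{t|t})$
satisfies \eqref{eq:tight}.
\item[(ii)] $\Prob_t\{h_j^Tz_t>z_j^{\max}\}\le p_j$ for all $j$. The same bound
holds for the event $h_j^Tz_t\ge z_j^{\max}$ if the predicted variance of
$h_j^Tz_t$ is positive.
\item[(iii)] If $\omega<\alpha r$, and $\gamma\in(0,\alpha/\beta]$ is small enough
that $\gamma J_0\le\alpha r-\omega$, then
\begin{equation}\label{eq:main}
\|\bar x_{t|t}\|^2+\tr\Sigma_{t|t}\ \le\
\frac1\alpha\Bigl(N+\frac\beta\alpha\Bigr)\omega+(1-\gamma)^t\,\frac{J_0}{\alpha}.
\end{equation}
\end{enumerate}
\end{theorem}

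To recover Theorem~1 of \cite{FGMS}, take the constants used there,
\[
\alpha=\min\bigl\{\lambda_{\min}(Q),\,1/\tr(Q^{-1}+Q_L^{-1})\bigr\},\qquad
\beta=\max\{\lambda_{\max}(S),\,\tr S_T\}.
\]
They satisfy \eqref{eq:ab}, because the trace of a positive definite matrix bounds
its eigenvalues. The noise condition of \cite{FGMS} is
$(N+\beta/\alpha)\,\omega<\rho\,\alpha r$ for some $\rho\in(0,1)$. It implies
$\omega<\alpha r$, with a factor of more than $N+1$ to spare. By \eqref{eq:main},
\[
\operatorname{dist}\Bigl(\|\bar x_{t|t}\|^2+\tr\Sigma_{t|t},\
\bigl[0,\tfrac1\alpha\bigl(N+\tfrac\beta\alpha\bigr)\omega\bigr]\Bigr)\to0
\qquad\text{as }t\to\infty,
\]
which is the conclusion (30) of \cite{FGMS}. Section~\ref{sec:example} shows that
neither the use of $\Prob_t$ nor the variance proviso can be dropped from (ii).

\section{Implementation issues}\label{sec:impl}
The proof uses optimality only through two comparisons, so it also gives the
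following result.

\begin{corollary}\label{cor:sub}
Theorem~\ref{thm:main} remains true if the controller selects, in place of a
minimizer, any feasible plan whose cost is at most that of
\begin{enumerate}
\item[(a)] the previous plan with the terminal move appended and the first move
deleted, if $t\ge1$;
\item[(b)] the plan of $N$ terminal moves from $\xi_{t|t}$, if $\xi_{t|t}\in\T$.
\end{enumerate}
\end{corollary}

Such a selection always exists: take the plan in (a), or any feasible plan if
$t=0$, and replace it by the plan in (b) if that one is defined and cheaper. The
corollary covers the sequential procedure of \cite[Section~3.3]{FGMS}. It also
covers the constant-gain scheme of \cite[Corollary~2]{FGMS}, since both comparison
plans then have the gains $\bar K,\bar L$ throughout. The approximation by linear
matrix inequalities in \cite[Section~4.1]{FGMS} is not considered here.

\section{Example}\label{sec:example}
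The choice between reset and prediction depends on the data, so the actual law of
$\sigma_t$ differs from the predicted one; see \cite[Section~IV]{KZ}. The next
result shows that this can break the constraints.

\begin{proposition}\label{prop:ex}
There are scalar, initially feasible instances of the S-MPC problem, satisfying the
standing assumptions of \cite{FGMS}, in which the closed-loop input $u_2$ strictly
exceeds its bound with probability greater than the prescribed level $p$. This
occurs for the Gaussian tightening with Gaussian noises and any $p\in(0,1/2)$, and
for the Cantelli tightening with $p=1/6$.
\end{proposition}

\begin{proof}
For small $\eta>0$, take $A=\frac12$, $B=C=F=1$, $\hat x_0=0$, and the single
constraint $u_t\le\eta^2$, with tightening factor $f>0$. Let $x_0/\sqrt\eta$ and
$w_t/\eta$ be standard normal, and let the $v_t$ be identically distributed with
zero mean and unit variance. All these variables are independent and do not depend
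on $\eta$. Choose
\[
N=1,\quad Q=Q_L=1,\quad R=S=S_L=4,\quad \bar K=0,\quad \bar L=\tfrac12,\quad
\bar\Omega=I,\quad \XF=\{0\}.
\]
Conditions \eqref{eq:lyap} and \eqref{eq:term} hold, and $\bar\Sigma\succ0$ does
not depend on $\eta$.

\emph{The optimization.} Write
$\Sigma=\left[\begin{smallmatrix}s&c\\c&d\end{smallmatrix}\right]$. The terminal
set forces $\bar u=-\bar x/2$, so every prediction has $\bar x=0$. The constraint
\eqref{eq:tight} is $-\bar x/2+f|K|\sqrt d\le\eta^2$, and the cost is
\[
2\bar x^2+2s+2d+4\eta^2+(8K^2-4K)d+8(1+s)L^2-4(s-c+2Kc)L .
\]
Ignore for now the terminal bound on the covariance. The best $L$ is then
$(s-c+2Kc)/(4+4s)$. Suppose that $s=O(\eta)$, $c=O(\eta^2)$, and $d$ is of exact
order $\eta^2$.

Under prediction, $|K|\le\eta^2/(f\sqrt d)=O(\eta)$. On this interval the cost,
minimized in $L$, has derivative $-4d+O(\eta^3)<0$ in $K$. Hence
\begin{equation}\label{eq:K}
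K=\eta^2/(f\sqrt d).
\end{equation}
A reset replaces $(\bar x,c,d)$ by $(\hat x,0,0)$. It is feasible exactly when
$\hat x\ge-2\eta^2$, and its optimal cost minus that of prediction is
$2(\hat x^2-d)+O(\eta^3)$. In both cases
\[
L=\tfrac s4+O(\eta^2),\qquad s^+=\tfrac s4+O(\eta^2),\qquad c^+=O(\eta^2),\qquad
d^+=\tfrac{s^2}{16}+\tfrac d4+O(\eta^3),
\]
where $+$ marks the next covariance and $d=0$ after a reset. That covariance is
$O(\eta)$, so the terminal bound is indeed inactive.

\emph{The closed loop.} Fix the random variables and let $\eta\to0$. At $t=0$ the
reset is feasible, with $s=\eta$. It gives $\hat x_1=\frac\eta4(v_0+o(1))$ and
$d_1=(\frac\eta4)^2(1+o(1))$. So at $t=1$, for small $\eta$, the controller resets
if $0<v_0<1$ and predicts if $v_0\notin[0,1]$. Since
$L_1=\frac\eta{16}(1+o(1))$ and $x_1-\hat x_1=o(1)$, we get, up to $o(1)$ terms,
\[
\Bigl(\frac{16\,\hat x_2}{\eta},\ \frac{16\sqrt{d_2}}{\eta}\Bigr)=
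\begin{cases}(v_1,\ 1)&\text{if }0<v_0<1,\\
(2v_0+v_1,\ \sqrt5)&\text{if }v_0\notin[0,1].\end{cases}
\]
If $\hat x_2<-f\sqrt{d_2}$ and $\eta$ is small, a reset at $t=2$ is infeasible, and
\eqref{eq:K} gives $u_2=-K\hat x_2>\eta^2$. By Fatou's lemma,
\[
\liminf_{\eta\to0}\Prob\{u_2>\eta^2\}\ \ge\ \pi:=
\Prob\{v_0\notin[0,1],\ 2v_0+v_1<-\sqrt5f\}+\Prob\{0<v_0<1,\ v_1<-f\}.
\]

For Gaussian $v_t$ and the Gaussian tightening,
$\Prob\{2v_0+v_1<-\sqrt5f\}=p$, and therefore
\[
\pi-p=\Prob\{0<v_0<1,\ -\sqrt5f-2v_0\le v_1<-f\}>0 .
\]
For the Cantelli tightening with $p=1/6$ we have $f=\sqrt5$. Let $v_t=-3$ with
probability $0.1$ and $v_t=1/3$ otherwise. Then $\pi=0.1+0.9\cdot0.1=0.19>1/6$.
Mixing this law with a standard normal of weight $0.01$ makes its support
unbounded and leaves $\pi\ge0.99^2\cdot0.19>1/6$.
\end{proof}

The same system explains the variance proviso in Theorem~\ref{thm:main}(ii). If
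$\hat x_0=-2\eta^2$, then $u_0$ equals its bound $\eta^2$ with certainty, so the
non-strict violation event used in \cite{FGMS} has probability one.

\section{Conclusions}\label{sec:concl}
Recursive feasibility of the S-MPC scheme, and both upper estimates for its optimal
cost, come from prolonging a plan by one step. When $\omega<\alpha r$, these
estimates give geometric convergence to the neighborhood found in \cite{FGMS}. The
chance constraints hold for the predicted distribution and in general not in closed
loop. Modified schemes with closed-loop guarantees, under further assumptions, are
given in \cite{HZ,KZ}.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:proof}
For $\xi=(\bar x,\Sigma)$ put $M(\xi)=\Sigma+\diag(0,\bar x\bar x^T)\succeq0$.
Then $\tr M(\xi)=\|\bar x\|^2+\tr\Sigma$ and, by \eqref{eq:ab},
\begin{equation}\label{eq:bounds}
\ell(\xi,\mu)\ge\alpha\tr M(\xi),\qquad
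P(\xi)=\tr\bigl(S_TM(\xi)\bigr)\le\beta\tr M(\xi).
\end{equation}

\begin{lemma}\label{lem:ext}
Appending the terminal move to a plan of length $k\ge0$ gives a plan of length
$k+1$ and raises the cost by at most $\omega$.
\end{lemma}

\begin{proof}
Let $\xi=(\bar x,\Sigma)\in\T$ be the last point and $\mu=\kappa(\bar x)$. Since
$\Sigma\preceq\bar\Sigma$ and $f_j\ge0$, the move $\mu$ is admissible at $\xi$ by
\eqref{eq:term}. The new point
$\xi^+=((A-B\bar K)\bar x,\ \Phi\Sigma\Phi^T+\Psi\Omega\Psi^T)$ lies in $\T$ by
\eqref{eq:Sbar} and \eqref{eq:term}. We have $\ell(\xi,\mu)=\tr(Q_TM(\xi))$ and,
from the second block column of $\Phi$,
$M(\xi^+)=\Phi M(\xi)\Phi^T+\Psi\Omega\Psi^T$. By \eqref{eq:lyap}, the cost
changes by
\[
\ell(\xi,\mu)+P(\xi^+)-P(\xi)
=\tr\bigl((Q_T+\Phi^TS_T\Phi-S_T)M(\xi)\bigr)+\omega\le\omega .\qedhere
\]
\end{proof}

\noindent\textbf{Part (i).} Write $\nu_t=\tr M(\xi_{t|t})$. Apply
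Lemma~\ref{lem:ext} to the plan selected at time $t$ and delete its first move.
The result is a plan of length $N$ from $\xi_{t+1|t}$, so the problem is feasible
at time $t+1$. This proves (i) by induction and, with \eqref{eq:bounds}, gives
\begin{equation}\label{eq:dec}
J_{t+1}\le J_t-(\alpha\nu_t-\omega).
\end{equation}

\medskip\noindent\textbf{Part (ii).} Drop the index $j$. Under $\Prob_t$, let
$\zeta$ be $h^Tz_t$ minus its mean, and let $s$ be its standard deviation. By
\eqref{eq:tight}, $h^Tz_t-z^{\max}\le\zeta-fs$. If $s=0$, then
$h^Tz_t\le z^{\max}$ almost surely. If $s>0$, then $\Prob_t\{\zeta\ge fs\}$ equals
$p$ for the Gaussian tightening. For the Cantelli tightening, Markov's inequality
bounds it by
\[
\frac{\mathbb E(\zeta+s/f)^2}{(fs+s/f)^2}=\frac1{1+f^2}=p .
\]

\medskip\noindent\textbf{Part (iii).} If $\nu_t<r$, then
$\|\bar x_{t|t}\|<\bar\sigma$ and
$\Sigma_{t|t}\preceq(\tr\Sigma_{t|t})I\preceq\bar\Sigma$. So $\xi_{t|t}$ lies in
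$\T$ and is by itself a plan of length $0$, of cost at most $\beta\nu_t$. Applying
Lemma~\ref{lem:ext} $N$ times shows that
\begin{equation}\label{eq:up}
J_t\le\beta\nu_t+N\omega\qquad\text{whenever }\nu_t<r .
\end{equation}
Put $E_t=J_t-(N+\beta/\alpha)\omega$ and $b_t=(1-\gamma)^tJ_0$. We claim that
$E_t\le b_t$ for all $t$. This is clear for $t=0$. Assume it at time $t$ and use
\eqref{eq:dec}.
\begin{itemize}
\item If $\nu_t\ge r$, then $\alpha\nu_t-\omega\ge\gamma J_0\ge\gamma b_t$, so
$E_{t+1}\le b_t-\gamma b_t=b_{t+1}$.
\item If $\nu_t<r$, then \eqref{eq:up} reads
$\alpha\nu_t-\omega\ge\frac\alpha\beta E_t$, so
$E_{t+1}\le(1-\frac\alpha\beta)E_t\le(1-\frac\alpha\beta)b_t\le b_{t+1}$.
\end{itemize}
Since $\alpha\nu_t\le J_t$ by \eqref{eq:bounds}, the claim gives
\eqref{eq:main}.\hfill$\square$

\end{document}
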